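# Optimal Leakage Decay over MIMOME Gaussian Channels with GMM and General Signals in the Low-Noise Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice, with $n$ antennas, sends one of $K$ messages to Bob, with $b$ antennas, in a single use of a Gaussian wiretap channel. Eve has $m<n$ antennas and a Gaussian channel matrix unknown to Alice. Renna, Laurenti and Tomasin showed that if the message selects a component of a Gaussian mixture model (GMM), the leakage can be made to vanish with the noise level $\sigma$. We ask how fast it can vanish, and whether these signals are the best ones. With $K\approx\sigma^{-r}$ and leakage $\approx\sigma^{d}$, we find the exact tradeoff between $r$ and $d$ for their signaling. Its mutual information exponent never exceeds $4$. For arbitrary signals, the exact tradeoff in total variation is $(n-m)(1-r/\min\{b,n-m\})$. For mutual information the prefactor can rise to $n-m+1$, but no further. If $b\ge2$, an occasional decoy signal attains this value for one bit whenever $n>2m$, and at every rate when $n$ is large.

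## I. Introduction

Secrecy over a wiretap channel is usually obtained by coding over long blocks [1]. This holds in particular for the multiple-input multiple-output multiple-eavesdropper (MIMOME) channel, whether Eve's channel is known [2] or not [3], [4].

Building on Reeves *et al.* [6], Renna, Laurenti and Tomasin [5] proposed an alternative. The message selects a Gaussian distribution, called a class, and Alice transmits one sample from it. If the classes lie on distinct but nearby subspaces, Bob separates them as the noise vanishes, while an eavesdropper with fewer antennas learns arbitrarily little. No wiretap code is needed. At positive noise, however, Bob's reliability limits how close the subspaces can be. This raises the question of the smallest leakage that a single reliable transmission can have.

We pose it in the manner of the diversity–multiplexing tradeoff [7]. The closest results are the secure tradeoff of Yuksel and Erkip [8], which concerns outage of long codes, and the diversity–discrimination tradeoff [9], which concerns Gaussian classes without an eavesdropper. For finite-dimensional lattice schemes there are bounds on Eve's decoding probability [10], [11] and on leakage [12], [13]. These bounds concern particular constructions, and we know of no earlier determination of the optimal exponent for one channel use.

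Put $D=n-m$ and $J=\min\{b,D\}$. The results are the following:

1. We determine the tradeoff of one-Gaussian-per-message signaling for all antenna numbers, both in mutual information and in total variation (Theorem 1).
2. We show that the tradeoff over all signals is $D(1-r/J)$ in total variation. GMM signals attain it if the message selects the component at random (Theorem 2).
3. We show that the mutual information tradeoff lies between $D(1-r/J)$ and $(D+1)(1-r/J)$. For $b\ge2$, the upper value is exact at $r=0$ if $n>2m$, and at every $r$ if $n\ge2b+3m+5$ (Theorem 3).

The constructions use artificial noise [4] and the Fourier analysis of lattice Gaussian cosets [12]. The general converse starts from filtered backprojection [14], which is also used to compare sliced distances [15], [16]. A message-independent component, like our decoy, appears in the analysis of shuffled differential privacy [17].

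Section II describes the model and Section III contains the results and proofs. Section IV evaluates the formulas, and Section V concludes.

Logarithms are natural and $\ell=\log(1/\sigma)$. The symbol $\lesssim$ hides constants that depend only on the dimensions, on Bob's channel and on parameters declared fixed. A quantity is *negligible* if it is $O(\sigma^A)$ for every $A$. We write $\pi_E$ for orthogonal projection onto a subspace $E$, applied to vectors or to measures.

## II. System Model

Alice sends $x\in\mathbb R^n$ with $\mathbb E|x|^2\le1$. Bob and Eve receive

$$y=\Phi_{\rm b}x+\sigma w_{\rm b},\qquad z=\Phi_{\rm e}x+\sigma w_{\rm e},$$

where the noises are standard Gaussian. The $b\times n$ matrix $\Phi_{\rm b}$ is fixed, known and of rank $b$. We take its row space $B$ to be spanned by the first $b$ coordinates. The $m\times n$ matrix $\Phi_{\rm e}$, with $1\le m<n$, has independent $\mathcal N(0,1)$ entries, as in the simulations of [5]. Only Eve knows it. Its row space $E$ is uniformly distributed.

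### A. Transmission Technique

The message $c$ is uniform on a set of size $K\ge2$. A *scheme* is a public list of laws $P_k$ on $\mathbb R^n$, and Alice draws $x$ from $P_c$. It is a *class scheme* if every $P_k$ is Gaussian, possibly degenerate. Class schemes are the signaling of [5], with the class index as the message.

### B. Problem Statement

We use two measures of leakage,

$$L_1=\mathbb E\,{\rm TV}\big(P_{c,z|\Phi_{\rm e}},\,P_c\otimes P_{z|\Phi_{\rm e}}\big),\qquad L_2=I(c;z\,|\,\Phi_{\rm e}).$$

For any observation in place of $z$, Pinsker's inequality and Fano's inequality (applied to an optimal coupling) give

$$2L_1^2\le L_2\le L_1\log K+h_2(L_1),\tag{1}$$

where $h_2$ is the binary entropy.

Let $q\in\{1,2\}$ and $0\le r<J$. Define $d_q(r)$ as the supremum of those $d$ for which some family of schemes satisfies, as $\sigma\to0$,

$$P_{\rm err}\to0,\qquad K=\sigma^{-r+o(1)},\qquad L_q\le\sigma^{d-o(1)}.$$

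Here $P_{\rm err}$ is Bob's average error probability. Define $d_q^{\rm G}(r)$ in the same way using class schemes only.

Constant factors in $\sigma$, in the power or in $L_q$ do not affect these exponents. This allows two simplifications. Write $x_{(t)}=x+tw$, with $w$ standard Gaussian.

*In constructions*, Bob knows $\pi_Bx$ up to Gaussian noise of order $\sigma$, and we give Eve $(E,\pi_Ex)$.

*In converses*, we may assume that Bob sees $\pi_Bx_{(2\sigma)}$ and Eve sees $(E,\pi_Ex_{(\sigma)})$. Indeed, put $\sigma'=\sigma/(2\|\Phi_{\rm b}\|)$. Then $y$ can be simulated from $\pi_Bx_{(2\sigma')}$. Eve can simulate $\pi_Ex_{(\sigma')}$ whenever the least singular value of $\Phi_{\rm e}$ exceeds $2\|\Phi_{\rm b}\|$. That event has positive probability and is independent of $E$.

## III. Low-Noise Regime

### A. Class Schemes

The *widths* of a Gaussian law are the square roots of the eigenvalues of its covariance. Let $Q=\mathcal N(\mu,\Sigma)$ and $Q'=\mathcal N(\mu+\eta,\Sigma')$ be nondegenerate, and put $\Delta=\Sigma'-\Sigma$. Their separation at noise level $t$ is measured by

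$$\rho(t)=\max_{\|v\|_t,\|v'\|_t\le1}\big(|v\cdot\eta|+|v^{\sf T}\Delta v'|\big),\qquad \|v\|_t^2=v^{\sf T}(\Sigma+t^2I)v.$$

The first lemma bounds from below the probability that Eve can exploit this separation.

**Lemma 1.** Let $Q$ have widths $\tau_1\ge\dots\ge\tau_n$, and let $p(t)=\prod_{i=m}^n\min\{1,t/\tau_i\}$. For every $t>0$,

$$\mathbb E\,{\rm TV}(\pi_EQ,\pi_EQ')^q\gtrsim p(t)\min\{1,\rho(t)\}^q.$$

*Proof.* Put $T=t(\Sigma+t^2I)^{-1/2}$, so that $\|T\|\le1$ and $\|Tw\|_t=t|w|$. Let

$$\Psi(w)=(Tw\cdot\eta/t)^2+(w^{\sf T}T\Delta Tw/t^2)^2.$$

In the eigenbasis of $\Sigma$, write $w=(w',w'')\in\mathbb R^{m-1}\times\mathbb R^{D+1}$. Both $\rho(t)$ and the supremum of $\sqrt\Psi$ over $\{|w'|<|w''|<1/4\}$ are norms of the pair $(T\eta/t,\,T\Delta T/t^2)$. Hence $\Psi(w_0)\gtrsim\rho(t)^2$ at some point $w_0$ of that set. Since $|\nabla\Psi|\lesssim\rho(t)^2$ on the unit ball, the same lower bound holds on a ball of small constant radius around $w_0$.

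Choose a subspace $F=\{(Aw'',w'')\}$ that contains $w_0$ and has $\|A\|\le1$. Let $W$ be its intersection with the small ball. The set $TW$ lies in the unit ball of $TF$. Projecting onto the last $D+1$ coordinates shows that its volume is $\gtrsim p(t)$. Almost surely $E\cap TF$ is a line, uniformly distributed in $TF$. It therefore meets $TW$ with probability $\gtrsim p(t)$.

On that event Eve can compute $Tw\cdot x$ for some $w\in W$. This variable has variance at most $t^2$ under $Q$. The lemma now follows from the scalar bound [18, Thm. 1.3]

$${\rm TV}\big(\mathcal N(0,1),\mathcal N(\alpha,1+\beta)\big)\gtrsim\min\{1,|\alpha|+|\beta|\}.\qquad\blacksquare$$

In general $\rho(t)$ can decrease like $t^{-2}$. For classes of the same shape, the next lemma gives a bound of order $t^{-1}$ until $t$ reaches a width.

**Lemma 2.** Suppose that the ordered widths of $Q$ and $Q'$ agree within a factor $2$. Let $s\ge0$ be the least number such that

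$$\Sigma'+\eta\eta^{\sf T}\preceq100(\Sigma+s^2I).\tag{2}$$

If $0<s\le t$ and no width of $Q$ lies in $[s,t)$, then $\rho(t)\ge s/(2t)$.

*Proof.* We may assume $\rho(t)<1/2$. Take a unit vector $v$ that gives equality in (2), and put $a=\|v\|_s$. Then $a\ge s$ and $\|v\|_t\le at/s$. If $(v\cdot\eta)^2\ge50a^2$ we are done, so assume $v^{\sf T}\Sigma'v\ge50a^2$.

Let $j$ be the number of widths of $Q$ below $s$. The $j$ smallest widths of $Q'$ are at most $2s$, and the others are at least $t/2$. Let $v'$ be the projection of $v$ onto the eigenvectors of $\Sigma'$ belonging to these others. Then

$$h^2:=v'^{\sf T}\Sigma'v=v'^{\sf T}\Sigma'v'\ge\max\{46a^2,\ t^2|v'|^2/4\}.$$

Since $\rho(t)<1/2$, we have $\|v'\|_t^2\le2(h^2+t^2|v'|^2)\le10h^2$. Thus $|v'^{\sf T}\Sigma v|\le\sqrt{10}\,ha\le h^2/2$, and $v'^{\sf T}\Delta v\ge h^2/2$. Dividing by $\|v'\|_t\|v\|_t$ gives $\rho(t)\ge s/t$. $\blacksquare$

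**Theorem 1.** For $1\le j\le J$, let

$$g_j=\max\big\{\min\{q,D-j+1\},\ \mathbf 1_{j<b}\min\{2q,D-j\}\big\}.$$

Then $d_q^{\rm G}(0)=\min\{2q,D\}$, and

$$d_q^{\rm G}(r)=\max_{1\le j\le J}g_j\Big(1-\frac rj\Big)\qquad(0<r<J).$$

*Proof. Converse.* Rescale so that the power is at most $1/16$. Let $Q_k$ be the law of $x_{(\sigma)}$ given $c=k$, let $\bar Q$ be the average of these laws, and give Bob $\pi_Bx_{(\sigma)}$. Call $k$ *good* if:

- its error probability is at most $1/4$;
- $Q_k$ has second moment at most $1$;
- $\mathbb E\,{\rm TV}(\pi_EQ_k,\pi_E\bar Q)^q\le8L_q$.

By the inequalities of Markov and Pinsker, more than half of the classes are good when $\sigma$ is small. Their widths lie in $[\sigma,1]$. By Lemma 1 and the triangle inequality, any two of them satisfy

$$L_q\gtrsim p(t)\min\{1,\rho(t)\}^q\qquad\text{for all }t>0.\tag{3}$$

For $r=0$, take two good classes. They are at total variation distance at least $1/2$, so $\rho(0)\gtrsim1$ by affine invariance and continuity. Put $s=\tau_n\ge\sigma$. Then $\rho(t)\gtrsim(s/t)^2$ for $t\ge s$. Also $p(s)\ge s^D$ and $p(1)=1$. Taking $t=s$ and $t=1$ in (3) gives $L_q\gtrsim\sigma^{\min\{D,2q\}}$.

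Now let $r>0$. By pigeonholing, there are $K'\gtrsim K/\ell^b$ good classes whose projections onto $B$ have ordered widths agreeing within a factor $2$. Fix one of them, $Q$, and let $\beta_1\ge\dots\ge\beta_b$ be the widths of $\pi_BQ$. Among these classes choose $Q'$ to maximize the number $s$ in (2) for the pair $(\pi_BQ,\pi_BQ')$. Then $s\le1$. Let $j=\#\{i:\beta_i<s\}$.

By (2) and Markov's inequality, all $K'$ projected classes give mass at least $3/4$ to a single ellipsoid of volume $\lesssim\prod_i\max\{\beta_i,s\}$. Their densities are $\lesssim1/\prod_i\beta_i$. Each decision region therefore occupies volume $\gtrsim\prod_i\beta_i$ in this ellipsoid. It follows that $K'\lesssim(s/\sigma)^j$, so

$$j\ge1,\qquad s\ge\sigma^{1-r/j+o(1)}.\tag{4}$$

Put $\tau=\beta_{b-j}$ if $j<b$, and $\tau=1$ otherwise. Projection onto $B$ cannot increase $\rho$. Lemma 2 therefore gives $\rho(t)\ge s/(2t)$ on $[s,\tau]$, and hence $\rho(1)\ge\tau^2\rho(\tau)\ge s\tau/2$.

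By eigenvalue interlacing, the $j$ smallest widths of $Q$ are below $s$, and the next one is at most $\tau$. If $j>D$, then $p(s)=1$ and $L_q\gtrsim1$. Otherwise $p(t)\ge t^{D-j+1}/\tau$ on $[s,\tau]$. Taking $t=s,\tau,1$ in (3) yields

$$L_q\gtrsim\max\{s^{D-j+1},\ s^q\tau^{D-j-q},\ (s\tau)^q\}.$$

If $j=b$ or $D-j\le q$, the first two terms give $s^{\min\{q,D-j+1\}}$. In the remaining case the last two terms and $\tau\ge s$ give $s^{\min\{2q,D-j\}}$. Thus $L_q\gtrsim s^{g_j}$, and (4) completes the converse.

*Achievability.* Write $x=(u,v)$, where $u$ consists of the first $i\le J$ coordinates and $v$ is independent standard Gaussian noise. Split $\Phi_{\rm e}=[\Phi_1\ \Phi_2]$ accordingly. Eve's observation is equivalent to $\Gamma u+\mathcal N(0,I_m)$, with $\Gamma=(\Phi_2\Phi_2^{\sf T})^{-1/2}\Phi_1$.

The distance from a row of $\Phi_2$ to the span of the other rows has the $\chi_{D-i+1}$ law. The least singular value of $\Phi_2$ is at least $m^{-1/2}$ times the smallest of these distances. Since $\Phi_1$ is independent of $\Phi_2$,

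$$\Pr\{\|\Gamma\|>t\}\lesssim t^{-(D-i+1)}.\tag{5}$$

For $0<r<j$, put $s=\ell^2\sigma^{1-r/j}$ and consider two designs.

- *Points.* Take $i=j$. Let $u$ be one of $K\asymp\sigma^{-r}$ points in the ball of radius $s$, at mutual distance at least $\ell^2\sigma$.
- *Lines* (for $j<J$). Take $i=j+1$. Choose $K\asymp\sigma^{-r}$ lines through the origin, at mutual angle at least $\sigma^{r/j}$. Let $u$ be a centered Gaussian of variance $s^2$ on the selected line. Unless $|u|<s/\ell$, it is at distance $\gtrsim\ell\sigma$ from every other line.

For $r=0$, take $i=1$ and $s=\ell^2\sigma$, and use the two classes $u=0$ and $u\sim\mathcal N(0,s^2)$. In all cases $P_{\rm err}\to0$.

The divergence of Eve's conditional law from $\mathcal N(0,I_m)$ is at most $(s\|\Gamma\|)^{2h}$, where $h=1$ for points and $h=2$ for the two zero-mean designs. Her information is also at most $\log K$. By (1) and (5),

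$$L_q\lesssim\ell\;\mathbb E\min\{1,s\|\Gamma\|\}^{hq}\lesssim\ell^2s^{\min\{hq,\,D-i+1\}}.$$

This gives both terms of $g_j$, as well as the value at $r=0$. $\blacksquare$

The particular covariances constructed in [5] are a fixed multiple of orthogonal projectors $\Pi_k$. Coupling the classes through one Gaussian vector shows that any two good classes must have $\|\Pi_k-\Pi_{k'}\|\gtrsim\sigma$. Then (3) at $t=1$ gives $L_2\gtrsim\sigma^2$, however the rotation parameter of that family is tuned.

### B. A Converse for All Schemes

**Lemma 3.** We have $d_1(r)\le D(1-r/J)$ and $d_2(r)\le(D+1)(1-r/J)$.

*Proof.* We construct an observer who must learn something about $c$, and then reconstruct that observer's view from Eve's possible views.

*Step 1: the observer.* Fix $0<\varepsilon<1/2$. Put $s=\sigma K^{(1-\varepsilon)/J}$ if $r>0$, and $s=\sigma$ if $r=0$. Then $\sigma\le s\le1$ for small $\sigma$. Use coordinates in a uniformly random orthonormal basis. Obtain $\tilde x$ from $x_{(\sigma)}$ by adding noise $\mathcal N(0,C)$ to its last $D+1$ coordinates, where $C={\rm diag}(\sigma^2,s^2,\dots,s^2)$.

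Raising the noise level of $j$ coordinates from $2\sigma$ to $2s$ loses at most $j\log(s/\sigma)$ nats about $c$. Indeed, if $W$ is the old noise and $W'$ the added noise, the loss is at most $h(W')-h(W'\,|\,W+W')$, where $h$ is differential entropy. Apply this either to Bob's $b$ coordinates or to the last $D$ coordinates of $x_{(2\sigma)}$. Both resulting observations can be simulated from $\tilde x$. Hence, for every basis and $r>0$, Fano's inequality gives

$$I(c;\tilde x)\ge I(c;y)-J\log(s/\sigma)\ge(\varepsilon-o(1))\log K.$$

Let $f$ and $\bar f$ be the difference and the sum of the densities of $P_{c,x_{(\sigma)}}$ and $P_c\otimes P_{x_{(\sigma)}}$. Write their arguments as $(a,u)$, where $a$ consists of $c$ and the first $m-1$ coordinates, and $u\in\mathbb R^{D+1}$. Let $F$ be the convolution of $f$ with $\mathcal N(0,C)$ in $u$.

By (1), $\|F\|_1\ge2\varepsilon-o(1)$. This also holds for $r=0$, because $\tilde x$ then simulates $y$ and $\|F\|_1/2\ge1-P_{\rm err}-1/K$. By the power constraint there is a fixed $R$ such that, for small $\sigma$,

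$$\|F\|_{L^1(|u|\le R)}\ge\varepsilon.\tag{6}$$

*Step 2: backprojection.* For a unit vector $\theta\in\mathbb R^{D+1}$, let $f_\theta$ and $\bar f_\theta$ be the images of $f$ and $\bar f$ under $(a,u)\mapsto(a,\theta\cdot u)$. Put $e_\theta=f_\theta^2/\bar f_\theta$. The first $m-1$ basis vectors and $\theta$ span a uniformly distributed subspace. Also, $\int(p-p')^2/(p+p')$ is at most twice the divergence of $p$ from $p'$. Averaging over the basis, we get for every $\theta$

$$\mathbb E\|f_\theta\|_1\le2L_1,\qquad\mathbb E\|e_\theta\|_1\le2L_2.\tag{7}$$

Fourier inversion in polar coordinates gives

$$F(a,u)=(2\pi)^{-D}\int_{\theta_1\ge0}(k_\theta*f_\theta)(a,\theta\cdot u)\,d\theta,\qquad\hat k_\theta(\tau)=|\tau|^De^{-\tau^2\theta^{\sf T}C\theta/2}.$$

Split the hemisphere into the cap of radius $\delta=\sigma/s$ around $(1,0,\dots,0)$ and $O(\ell)$ dyadic shells, with outer radii $\delta=2\sigma/s,4\sigma/s,\dots$. Call these sets $\Theta_\delta$, and write $F=\sum_\delta F_\delta$ accordingly.

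The measure of $\Theta_\delta$ is $\lesssim\delta^D$. On it we have $\theta^{\sf T}C\theta\asymp M^{-2}$, where $M=1/(s\delta)$. By scaling, $\|k_\theta\|_1\lesssim M^D$. Hence

$$\mathbb E\|F_\delta\|_{L^1(|u|\le R)}\lesssim s^{-D}L_1.\tag{8}$$

*Step 3: the bound for $L_2$.* We claim that

$$\mathbb E\|F_\delta\|_{L^1(|u|\le R)}\lesssim\big(s^{-D-1}L_2\big)^{1/2}.\tag{9}$$

For $D=1$ this follows from (8) and (1). Let $D\ge2$ and $l=\lceil D/2\rceil$, so that $D-l\ge1$. Dividing $\hat k_\theta$ by $(i\tau)^l$, write $k_\theta*f_\theta$ as an $l$-th derivative $H_\theta^{(l)}$. The quotient multiplier is a homogeneous function of degree at least one times a Gaussian, so its second derivative is a finite measure. The same is true after multiplication by $\tau$. Therefore, on $\Theta_\delta$,

$$|H_\theta|+M^{-1}|H_\theta'|\lesssim M^{D-l}\,\Omega*|f_\theta|,\qquad\Omega(t)=M(1+M|t|)^{-2}.$$

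Cover the ball by the strips $S_i=\{|u|\le R,\ |u_1-i\delta|\le\delta\}$. For $u\in S_i$ and $\theta\in\Theta_\delta$, the number $\theta\cdot u$ is within $(R+1)\delta$ of $i\delta$. Let $\zeta_i$ be a smooth cutoff equal to one on this interval and supported on its double $I_i$, with $|\zeta_i'|\lesssim1/\delta\le M$. Replacing $H_\theta$ by $\zeta_iH_\theta$ does not change $F_\delta$ on $S_i$.

Plancherel's theorem in polar coordinates, together with $2l-D\in\{0,1\}$, gives for fixed $a$

$$\int_{S_i}F_\delta^2\,du\lesssim\int_{\Theta_\delta}\!\int|\tau|^{2l-D}\big|\widehat{\zeta_iH_\theta}\big|^2d\tau\,d\theta\lesssim M^D\int_{\Theta_\delta}\!\int_{I_i}(\Omega*|f_\theta|)^2\,dt\,d\theta.$$

By Cauchy–Schwarz, $(\Omega*|f_\theta|)^2\le(\Omega*\bar f_\theta)(\Omega*e_\theta)$. Since $M\delta\ge1$, on $I_i$ we have $\Omega*\bar f_\theta\le M\lambda_i(a)$, where

$$\lambda_i(a)=\int\Big(1+\big[\,|i-u_1/\delta|-2R-2-|u|\,\big]^+\Big)^{-2}\bar f(a,u)\,du.$$

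The power constraint gives $\sum_i\int\lambda_i\,da\lesssim\int(1+|u|)\bar f\lesssim1$. The strips have volume $\lesssim\delta$, and the intervals $I_i$ have bounded overlap. Applying Cauchy–Schwarz first on each strip and then over $(i,a)$, we obtain

$$\|F_\delta\|_{L^1(|u|\le R)}\lesssim\Big(\delta M^{D+1}\int_{\Theta_\delta}\|e_\theta\|_1\,d\theta\Big)^{1/2}.$$

Jensen's inequality and (7) now prove (9).

Summing over $\delta$ and using (6) gives $L_1\gtrsim s^D/\ell$ and $L_2\gtrsim s^{D+1}/\ell^2$. Since $\varepsilon$ is arbitrary, the lemma follows. $\blacksquare$

### C. Random Selection of the Class

Fix an integer $j>r$, a density $\gamma$ on $\mathbb R^n$, and a map $\omega$ from Bob's coordinates to $\mathbb R^j$. Put

$$K_0=\lceil2\sigma^{-r/j}\rceil,\qquad N=\frac1{\sigma K_0\ell}=\sigma^{-(1-r/j)+o(1)}.$$

Let $\vartheta$ be the $\mathbb Z^j$-periodization of the density of $\mathcal N(0,(K_0\ell)^{-2}I)$. For each of the $K=K_0^j$ messages $k\in\{1,\dots,K_0\}^j$, define the density

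$$p_k(x)=Z_k^{-1}\gamma(x)\,\vartheta\big(N\omega(x)-k/K_0\big).\tag{10}$$

In every use below, the images of $\gamma$ and $|x|^2\gamma$ under $\omega$ have Schwartz densities. Under these two measures, $N\omega(x)$ modulo $\mathbb Z^j$ therefore has a constant density up to a negligible error. It follows that $Z_k-1$ is negligible and that the power is bounded. It also follows that under $p_k$, with probability tending to one, $N\omega(x)$ is within $o(1/K_0)$ of $k/K_0$ modulo $\mathbb Z^j$.

In every use Bob can also estimate $\omega(x)$ with an error of order $\sigma$ in probability. Since $N\sigma=o(1/K_0)$, rounding gives $P_{\rm err}\to0$.

The Fourier coefficients of $\vartheta$ are $\exp(-2\pi^2|\xi|^2/(K_0\ell)^2)$. So, up to a negligible error in $L^1$,

$$p_k-\gamma=\sum_{\xi\in\mathbb Z^j,\ 0<|\xi|\le1/\sigma}a_{k,\xi}\,\gamma\,e^{2\pi iN\xi\cdot\omega},\qquad|a_{k,\xi}|\le1.\tag{11}$$

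**Theorem 2.** For all antenna numbers and $0\le r<J$,

$$d_1(r)=D(1-r/J).$$

This value is attained by a scheme in which each $P_k$ is a countable Gaussian mixture.

*Proof.* Lemma 3 is the converse. For achievability take $j=J$, $\gamma$ standard Gaussian and $\omega(x)=(x_1,\dots,x_J)$. Then (10) is a Gaussian mixture.

The complex measure $\pi_E(\gamma e^{i\zeta\cdot x})$ has norm $\exp(-{\rm dist}(\zeta,E)^2/2)$. Since $\Pr\{{\rm dist}(\zeta,E)\le t\}\lesssim(t/|\zeta|)^D$, its expected norm is $\lesssim|\zeta|^{-D}$. By (11) and $J\le D$,

$$L_1\lesssim N^{-D}\sum_{0<|\xi|\le1/\sigma}|\xi|^{-D}\lesssim\ell N^{-D}.\qquad\blacksquare$$

By (1), $d_2(r)\ge d_1(r)$. Since $g_j\le D-j+1$, class schemes are strictly suboptimal in both measures at every $0<r<J$, provided $J\ge2$.

### D. Decoy Signals

Mutual information can be reduced further. We arrange that the wavefronts of each term in (11) are hyperplanes through a common axis. What survives Eve's projection then lies close to the image of that axis. Alice occasionally sends a message-independent signal near the axis. This barely changes the differences between Eve's conditional densities, but it brings their ratios closer to one.

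From now on, $\gamma$ is the law under which $x_1$ has a fixed smooth density supported on $[1,2]$, and the other coordinates are independent standard Gaussians.

**Lemma 4.** Let $n>2m$. Let $e$ be a unit vector orthogonal to the first axis, and put

$$\varphi(x)=\frac{\kappa\,e\cdot x+\kappa'}{x_1},\qquad\kappa^2+\kappa'^2=1.$$

Assume that $M$ and $1/\kappa$ lie in $[1,\sigma^{-3}]$. Then there is a positive measure $\nu$, not depending on $E$, with $\int(1+|x|^2)\,d\nu\lesssim\ell$ and with the following property. For each fixed $\varepsilon>0$ one can write $\pi_E(\gamma e^{iM\varphi})=g+g'$ so that

$$\mathbb E\Big[\int\frac{|g|^2}{\pi_E\nu}+\|g'\|_1\Big]\lesssim\sigma^{-\varepsilon}\kappa^{-(m+3)}M^{-(D+1)}.$$

*Proof.* Let $U$ be the plane spanned by $e$ and the first axis, and put $u^*=-(\kappa'/\kappa)e$. Define

$$\nu=\sum_TT^{-2}\,\mathcal N\big(u^*,\,T^2(M^{-2}\pi_U+\pi_{U^\perp})\big),$$

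where $T$ runs over the powers of two in $[1/\kappa,\sigma^{-7}]$. Each of the $O(\ell)$ terms has bounded mass and bounded second moment.

*Step 1: principal angles.* Let $s_1\le s_2$ be the singular values of $\pi_{E^\perp}$ restricted to $U$, and put $\bar s_i=(1-s_i^2)^{1/2}$. There are orthonormal coordinates $u_1,u_2$ on $U$, $v_1,v_2,\dots$ on $U^\perp$, and $z_1,\dots,z_m$ on $E$, in which

$$\pi_Ex=(\bar s_1u_1+s_1v_1,\ \bar s_2u_2+s_2v_2,\ v_3,\dots,v_m).$$

If $m=1$, only the first entry is present and $s_2=1$. The vectors $n_i=s_i\hat u_i-\bar s_i\hat v_i$ lie in $E^\perp$, where hats denote basis vectors. We shall use

$$\Pr\{s_1\le\alpha,\ s_2\le\beta\}\lesssim\alpha^{D-1}\beta^{D+1}.\tag{12}$$

To prove (12), use invariance to fix $E$ and take $U$ to be the range of a Gaussian $n\times2$ matrix $G$. The event $\|G\|\le1$ is independent of $U$. On it, the singular values of the Gaussian $D\times2$ matrix $\pi_{E^\perp}G$ are at most $s_1$ and $s_2$. If also $s_1\le\alpha$ and $s_2\le\beta$, both columns have length at most $\beta$, and one is within $\sqrt2\,\alpha$ of the line through the other. This has probability $\lesssim\beta^D\cdot\beta\alpha^{D-1}$.

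*Step 2: discarding terms.* Put $\Lambda=\sigma^{-\varepsilon'}$, with $\varepsilon'>0$ fixed and small. If $X$ is a vector field with values in $E^\perp$ and $X\cdot\nabla\varphi=1$, integration by parts gives, for an amplitude $a$,

$$\pi_E(ae^{iM\varphi})=\frac iM\,\pi_E\big({\rm div}(aX)\,e^{iM\varphi}\big).\tag{13}$$

Suppose first that $s_1>\Lambda/M$. Take $X=\sum_{i=1}^2(\partial_{u_i}\varphi)\,n_i/(s_i|\nabla\varphi|^2)$. On $1\le x_1\le2$ we have

$$|\nabla\varphi|\gtrsim\kappa+|\kappa\,e\cdot x+\kappa'|\gtrsim(1+|x|)^{-1}.$$

Thus $s_1X$ and its derivatives grow at most polynomially, uniformly in the parameters. Each application of (13), starting from $a=\gamma$, gains a factor $1/(Ms_1)<1/\Lambda$. The whole projection is therefore negligible, and we put it in $g'$.

If $s_2<1/M$, we also put the whole projection in $g'$. By (12), this contributes $\lesssim M^{-2D}$ to the expectation.

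It remains to treat $s_1\le\Lambda/M$ and $s_2\ge1/M$. On $U$, the function $\varphi$ is a ratio of two linear forms in $u-u^*$, and differentiation gives

$$n_2\cdot\nabla\varphi=\pm\,\kappa s_2(u_1-u_1^*)/x_1^2.$$

The coordinate $u_1$ is constant along $n_2$. We may therefore apply (13), with $X=n_2/(n_2\cdot\nabla\varphi)$, to the restriction of $\gamma$ to $\{|u_1-u_1^*|\ge\Lambda/(\kappa s_2M)\}$. Each application gains a factor $1/\Lambda$, so this part is negligible. The mass of $\gamma$ on $\{|x|>\Lambda\}$ is negligible too. Put both parts in $g'$, and let $g$ be the projection of what is left.

*Step 3: masking the remainder.* Let $T$ be the least power of two that is at least $\Lambda^2/(\kappa s_2)$. It occurs in the sum defining $\nu$. Since $\gamma$ is bounded by a multiple of the standard Gaussian density, $|g|\lesssim1$. Moreover, $g$ is supported on

$$\mathcal B=\{|z|\le\Lambda,\ |z_1-\bar s_1u_1^*|\le2T/M\},$$

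a set of volume $\lesssim\Lambda^{m-1}T/M$.

Under the Gaussian component of $\nu$ with index $T$, the coordinates $z_i$ are independent. Their means are $\bar s_1u_1^*,\bar s_2u_2^*,0,\dots,0$. Their standard deviations lie in $[T/M,2\Lambda T/M]$ for $z_1$, lie in $[Ts_2,2Ts_2]$ for $z_2$, and equal $T$ for the others. Since $|u^*|\le1/\kappa$, every point of $\mathcal B$ is within two standard deviations of the mean in each coordinate. Hence $\pi_E\nu\gtrsim M/(\Lambda s_2T^{m+2})$ on $\mathcal B$, and

$$\int\frac{|g|^2}{\pi_E\nu}\lesssim\Lambda^{3m+6}\,\kappa^{-(m+3)}\,s_2^{-(m+2)}M^{-2}.$$

Finally, divide the range $1/M\le s_2\le1$ into $O(\ell)$ dyadic intervals, and apply (12) with $\alpha=\Lambda/M$. The hypothesis $n>2m$ means $D+1\ge m+2$. Each interval therefore contributes $\lesssim\Lambda^{3m+D+5}\kappa^{-(m+3)}M^{-(D+1)}$. Taking $\varepsilon'$ small enough proves the lemma. $\blacksquare$

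**Theorem 3.** For all antenna numbers and $0\le r<J$,

$$D(1-r/J)\le d_2(r)\le(D+1)(1-r/J).$$

If $b\ge2$, the upper bound is an equality in each of the following cases:

(a) $r=0$ and $n>2m$;

(b) $r$ is arbitrary and $n\ge2b+3m+5$.

*Proof.* The two bounds follow from Theorem 2, (1) and Lemma 3. For the equalities we use (10) with the present $\gamma$.

In case (a), take $j=1$ and $\omega=x_2/x_1$. In case (b), where $J=b$, take $j=b$ and

$$\omega(x)=x_1^{-1}\,O\,(x_2,\dots,x_b,1)^{\sf T}.$$

Here $O$ is an orthogonal matrix whose last column is proportional to $(1,\sqrt2,0,\dots,0)^{\sf T}$. Since $x_1$ has a smooth density supported on $[1,2]$, both maps have the properties required after (10).

Each phase $2\pi N\xi\cdot\omega$ in (11) has the form $M\varphi$ of Lemma 4, with $M=2\pi N|\xi|$ and some $\kappa=\kappa_\xi$. In case (a), $\kappa_\xi=1$. In case (b), $\kappa_\xi|\xi|$ is the distance from $\xi$ to the line through $(1,\sqrt2,0,\dots,0)$. This distance is $\gtrsim1/|\xi|$, because either $|2\xi_1^2-\xi_2^2|\ge1$ or $\xi_1=\xi_2=0$. Thus $1/\kappa_\xi\lesssim|\xi|^2$.

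Let $\nu_\xi$, $g_\xi$ and $g'_\xi$ be given by Lemma 4, and put

$$\nu=\ell^{-3}\sum_{0<|\xi|\le1/\sigma}|\xi|^{-j}\nu_\xi.$$

The mass $\|\nu\|$ and the second moment of $\nu$ are $O(1/\ell)$. Alice uses the laws $P_k=(1-\|\nu\|)p_k+\nu$. The power remains bounded and $P_{\rm err}\to0$.

Let $P_*=(1-\|\nu\|)\gamma+\nu$, and let $\psi_k$ be the density of $\pi_E(P_k-P_*)$. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. By (11) and Cauchy–Schwarz, up to a negligible term,

$$H^2(\pi_EP_k,\pi_EP_*)\le\int\min\Big\{|\psi_k|,\frac{\psi_k^2}{\pi_E\nu}\Big\}\lesssim\sum_\xi\Big(\ell^3|\xi|^j\int\frac{|g_\xi|^2}{\pi_E\nu_\xi}+\|g'_\xi\|_1\Big).$$

The right side does not depend on $k$. By convexity and the triangle inequality, the same bound therefore holds, up to a factor $4$, when $P_*$ is replaced by the average of the $P_k$.

Likelihood ratios with respect to this average are at most $K$, and $t\log t-t+1\lesssim(\sqrt t-1)^2\log K$ on $[0,K]$. Passing from $H^2$ to divergence thus costs a factor $O(\ell)$. Lemma 4 now gives

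$$L_2\le\sigma^{-o(1)}N^{-(D+1)}\sum_{0<|\xi|\le1/\sigma}|\xi|^{j-D-1}\kappa_\xi^{-(m+3)}.$$

In case (a) the sum is bounded, since $D\ge2$. In case (b) its terms are $\lesssim|\xi|^{b+2m+5-D}\le|\xi|^{-b}$, so it is $O(\ell)$. Since $N=\sigma^{-(1-r/j)+o(1)}$, the theorem follows. $\blacksquare$

## IV. Numerical Results

We evaluate the theorems for the configuration simulated in [5], namely $n=10$, $b=6$ and $m=4$. Theorem 1 gives

$$d_2^{\rm G}(r)=\max\Big\{4-2r,\ 3-r,\ 2-\frac{2r}5,\ 1-\frac r6\Big\}.$$

All four pieces occur, with breakpoints at $r=1$, $5/3$ and $30/7$. The first two are attained by modulating the covariance, and the last two by modulating the mean.

| $r$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $d_1^{\rm G}$ | 2 | 3/2 | 1 | 1/2 | 1/3 | 1/6 |
| $d_1$ | 6 | 5 | 4 | 3 | 2 | 1 |
| $d_2^{\rm G}$ | 4 | 2 | 6/5 | 4/5 | 2/5 | 1/6 |
| $d_2$ | 7 | [5, 35/6] | [4, 14/3] | [3, 7/2] | [2, 7/3] | [1, 7/6] |

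For a single bit, the rotated subspaces of [5] leak mutual information at least of order $\sigma^2$. The best class scheme leaks $\sigma^{4+o(1)}$, and the best scheme of any kind leaks $\sigma^{7+o(1)}$.

The difference grows with Alice's array. With $n=32$ and the same receivers, Theorem 3(b) gives $d_2(r)=29(1-r/6)$. Class schemes reach only $\max\{4-4r/5,\ 2-r/3\}$.

## V. Conclusions

We have determined how fast the leakage of a single MIMOME transmission can vanish when each message is one Gaussian class. The mutual information exponent saturates at $4$, however many antennas Alice has. Random selection among Gaussian classes removes this saturation and attains the optimal total variation tradeoff for all antenna numbers. For mutual information, decoy signals raise the prefactor from $n-m$ to the optimal value $n-m+1$ in the two cases of Theorem 3.

Outside those cases, we have determined $d_2(r)$ only to within a factor $1+1/(n-m)$. We have also required only that Bob's error probability tend to zero, and in the covariance and decoy designs it does so slowly. The tradeoff under a prescribed error exponent remains open.
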